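# The Exact Price of Cross-Model Transfer for Interpolable Multiclass Condensed Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

With two classes, one condensed sample per class can serve SVMs, logistic regression and nearest-centroid rules at once. The corresponding $K$-class guarantee has error exponent $\gamma^2/(8\sigma^2)$, for mean separation $\gamma$ and noise scale $\sigma$, but covers only nearest-prototype evaluation. We determine how much of this exponent survives when the evaluator is unknown.

We consider hard labels, affine evaluators with a free intercept, dimension $d\ge 2K-2$, and condensed sets whose labels an affine map can interpolate. These include all affinely independent sets. In this setting the worst-case exponent is divided by exactly $\binom{K+1}{3}$. An explicit regular simplex attains this value for every symmetric evaluator. On equally spaced collinear Gaussian classes, no interpolable set of any size does better across all ridge penalties.

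For $K\ge3$, nondegenerate sets can approach the full exponent along the ridge path on every instance if and only if they have at least $d+K-1$ samples. Rank-deficient sets can avoid the cubic loss. On the collinear instance, however, no one-per-class set of any rank keeps more than $2/3$ of the exponent for both the nearest-prototype rule and the weakly regularized one-vs-rest SVM.

## 1 Introduction

Dataset condensation replaces a training set by a few synthetic samples (Wang et al., 2018; Zhao et al., 2021). The samples are meant to be reused, so whoever builds them may not know the downstream loss or regularization strength.

Anonymous (under review), henceforth the source paper, proves a guarantee of this kind for binary classification. Its two condensed samples determine a direction that many learners share, and its risk bound covers all of them. Its multiclass bounds (Theorem B.4 and Corollary B.5) concern a single evaluator, the nearest-prototype rule. *How much of the multiclass guarantee can be made independent of the evaluator?*

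We answer this question for interpolable condensed sets. The lower bound holds even for a condenser that knows the population, so more data or a better condensation algorithm cannot remove it. Under the assumptions of Section 2.4, our contributions are as follows.

1. We show that transfer divides the worst-case exponent by exactly $N_K:=\binom{K+1}{3}$. This factor is $1$ for two classes, $4$ for three and $165$ for ten.
2. We find the optimum on every instance. A regular simplex is optimal among interpolable sets of all sizes, and a semidefinite program computes it.
3. We locate the size $d+K-1$ at which nondegenerate sets escape the loss along the ridge path. For one-per-class sets, we also prove lower bounds that need only two evaluators.

Table 1: Guarantees for condensed sets and the evaluators they cover.

| Work | Evaluators | Type of result |
|---|---|---|
| Izzo & Zou (2023) | Linear regression, any regularizer | Exact recovery from $d$ points |
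| Chen et al. (2024) | One prescribed ridge model | Recovery from one point per class |
| Luo & Xu (2025) | Abstract configuration family | Error rate in the set size |
| Source paper, $K=2$ | Directional evaluators | Exponent up to $\gamma^2/(8\sigma^2)$ |
| Source paper, any $K$ | Nearest prototype | Exponent up to $\gamma^2/(8\sigma^2)$ |
| **This work** | **Symmetric evaluators** | **Exponent $\gamma^2/(8N_K\sigma^2)$, optimal for interpolable sets** |

### 1.1 Related Works

#### 1.1.1 Dataset Condensation and Machine Teaching

Izzo & Zou (2023) and Chen et al. (2024) recover a trained model from synthetic points with real-valued labels. We keep hard labels and ask only for low risk. The closest lower bound is the coverage law of Luo & Xu (2025). Under an identifiability condition, it gives a gap to full-data training that decays as the inverse square root of the set size. Our bound has an exact constant and does not improve with size among interpolable sets.

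In machine teaching, Liu & Zhu (2016) teach one known linear learner. Zhu et al. (2017) study one teaching set shared by several learners, and our worst-evaluator criterion follows their minimax viewpoint.

#### 1.1.2 Geometry of Multiclass Linear Rules

Least squares can mask the middle one of three collinear classes (Hastie et al., 2009, §4.2), which suggested our hard instance. Masking does not imply our bound, because a designed training set can remove it. Regular simplices appear in neural collapse (Papyan et al., 2020), and Wang et al. (2021) give conditions under which multiclass SVMs equal interpolators.

Our proofs use four classical devices:

- the integral formula for the polar factor (Higham, 2008, Ch. 8);
- dilation of contractions (Halmos, 1950);
- spatial ranks (Möttönen & Oja, 1995);
- the bound on Gini's mean difference by the standard deviation (Glasser, 1962).

We prove the forms we need.

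## 2 Preliminaries

Write $\Pi=I_K-\mathbf 1\mathbf 1^\top/K$, and let $\Phi$ be the standard normal distribution function. Unmarked matrix norms are operator norms.

### 2.1 Data generation model

A test point is $x=\mu_y+\xi\in\mathbb R^d$, where $y\in[K]$ has priors $\pi_k$. The noise is independent of $y$ and satisfies $\mathbb E e^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Thus $\sigma^2$ corresponds to $\|\Sigma_\xi\|_{\rm op}$ in the source paper. Put $\gamma_{k\ell}=\|\mu_k-\mu_\ell\|$ and $\gamma=\min_{k\ne\ell}\gamma_{k\ell}>0$.

The **line instance** has $\mu_k=k\gamma u$ for a unit vector $u$, uniform priors, and $\xi\sim\mathcal N(0,\sigma^2I)$.

An affine score $f(x)=W^\top x+b$, with weight columns $w_k$, predicts the first index that maximizes $f_k(x)$. Let $\mathcal R(f)$ be its risk. Its **margin** $\rho(f)$ is the largest $\rho\ge0$ such that
$$f_k(x)>f_\ell(x)\qquad\text{whenever }\ell\ne k\text{ and }\|x-\mu_k\|<\rho.$$
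For isotropic Gaussian noise and uniform priors, Lemma A.1 gives
$$K^{-1}\Phi(-\rho(f)/\sigma)\le\mathcal R(f)\le(K-1)e^{-\rho(f)^2/(2\sigma^2)}.\tag{1}$$
We therefore call $\rho^2/(2\sigma^2)$ the error exponent. The best possible margin is $\gamma/2$, and the **price** of a margin $\rho$ is the ratio of exponents $\gamma^2/(4\rho^2)$.

### 2.2 Condensed sets and the ridge path

A condensed set $\mathcal S=\{(x_i,y_i)\}_{i=1}^m$ has $m_k\ge1$ samples in class $k$. Give sample $i$ the weight $\omega_i=1/m_{y_i}$. For $\lambda>0$, the ridge classifier $f^\lambda$ minimizes
$$\sum_i\omega_i\|f(x_i)-e_{y_i}\|^2+\lambda\|W\|_F^2.$$
On balanced sets this is ordinary ridge classification. Define
$$\rho_{\rm ridge}(\mathcal S)=\inf_{\lambda>0}\rho(f^\lambda).$$

### 2.3 Symmetric evaluation framework

Write a one-per-class set as $\mathcal P=\{(p_k,k)\}_{k=1}^K$. It is a regular simplex if all distances $\|p_k-p_\ell\|$, $k\neq\ell$, are equal and positive.

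**Definition 2.1** (Symmetric evaluator). An evaluator maps $\mathcal P$ to an affine score, normalized so that $\sum_kf_k\equiv0$. It is *symmetric* if:

1. It commutes with isometries of $\mathbb R^d$ and permutations of the labels.
2. On a regular simplex, $f_k(p_k)>f_\ell(p_k)$ for all $\ell\ne k$.

By Lemma A.2, examples include the nearest-prototype rule and the following learners at every $\ell_2$ penalty $\lambda>0$: ridge, one-vs-rest SVM, one-vs-rest logistic regression, the Crammer–Singer SVM, and softmax regression.

Our upper bound covers the whole class. Since the class also contains artificial rules, our lower bounds use only standard members.

### 2.4 Assumptions

**A1. Labels and intercept.** Condensed labels are hard, and intercepts are not penalized.

**A2. Dimension.** We have $K\ge2$ and $d\ge2K-2$.

Two further conditions are imposed only where named. A set is **interpolable** if some affine $f$ satisfies $f(x_i)=e_{y_i}$ for all $i$. It is **nondegenerate** if its affine hull has dimension $\min\{m-1,d\}$.

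A nondegenerate set with $m\le d+1$ is affinely independent, and hence interpolable. Any random perturbation with a joint density makes a set nondegenerate almost surely.

The output of the source paper's Algorithm 2 is also interpolable almost surely when $\eta_{\mathcal S}<1/2$. By its Theorem B.3, each prototype is a positive multiple of its Gaussian initialization plus a combination of training points. The coefficients depend only on the activity pattern. There are finitely many patterns, and for each fixed pattern this expression has a density.

## 3 Main Results

We state the exact price first. Section 3.2 reduces the design of a condensed set to a convex program, and Section 3.3 finds the worst case of that program. Section 3.4 treats larger sets and smaller evaluator families.

### 3.1 The exact price of transfer

**Theorem 3.1** (Optimal transferable exponent). *Assume A1 and A2, and let $N_K=\binom{K+1}{3}$.*

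*(i) For any distinct class means there is an explicit regular simplex, with one sample per class, on which all symmetric evaluators return the same classifier. Its margin is at least $\gamma/(2\sqrt{N_K})$, and its risk satisfies*
$$\mathcal R\le\sum_k\pi_k\sum_{\ell\ne k}\exp\left(-\frac{\gamma_{k\ell}^2}{8N_K\sigma^2}\right).\tag{2}$$

*(ii) On the line instance, every interpolable set $\mathcal S$, of any size, satisfies*
$$\rho_{\rm ridge}(\mathcal S)\le\frac{\gamma}{2\sqrt{N_K}},\qquad
\sup_{\lambda>0}\mathcal R(f^\lambda)\ge\frac1K\,\Phi\left(-\frac{\gamma}{2\sigma\sqrt{N_K}}\right).$$

The two margin bounds match for every $K$. Inequality (2) is the source paper's Theorem B.4 for exact prototypes, with the exponent divided by $N_K$. Since $N_2=1$, transfer is free in the binary case.

### 3.2 Structure: From the ridge path to a regular simplex

Let $E(\mathcal S)$ be the space of vectors $z\perp\mathbf 1$ for which some affine function takes the value $z_{y_i}$ at every $x_i$. The set is interpolable exactly when $E(\mathcal S)=\mathbf 1^\perp$.

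**Lemma 3.2** (Averaging the ridge path). *For every condensed set $\mathcal S$ there is an affine score $\bar f$, with weights $\bar W$, such that:*

*(i) $\rho(\bar f)\ge\rho_{\rm ridge}(\mathcal S)$;*

*(ii) $\bar W\mathbf 1=0$, $\|\bar W\|\le1$, and $\|\bar Wz\|=\|z\|$ for all $z\in E(\mathcal S)$.*

*If $\mathcal S$ is nondegenerate, then $\dim E(\mathcal S)\ge\min\{K-1,\ d+K-m\}$.*

The score $\bar f$ is a positive mixture of ridge classifiers, so it keeps any margin they share. For an interpolable set, (ii) says that its weight vectors form a regular simplex, whatever the samples look like. This leads to the semidefinite program
$$\rho^\star:=\frac1{\sqrt2}\max_{A,b,t}\Big\{t:\ \|A\|\le1,\ A\mathbf 1=0,\ \langle a_k-a_\ell,\mu_k\rangle+b_k-b_\ell\ge t\ \ \forall k\ne\ell\Big\},\tag{3}$$
where $A\in\mathbb R^{d\times K}$ has columns $a_k$. The maximum exists because the feasible region with $t\ge0$ and $b_1=0$ is nonempty and compact.

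**Lemma 3.3** (Realization by a simplex). *Assume A2. Let $\|A\|\le1$, $A\mathbf 1=0$ and $b\in\mathbb R^K$. There is a regular simplex on which every symmetric evaluator returns a positive multiple of one score $g$. The weight vectors of $g$ are at mutual distance $\sqrt2$, and*
$$g_k(\mu_k)-g_\ell(\mu_k)=\langle a_k-a_\ell,\mu_k\rangle+b_k-b_\ell.$$

**Theorem 3.4** (Optimality on every instance). *Assume A1 and A2. For any distinct means, the maximum of $\rho_{\rm ridge}$ over interpolable sets of all sizes is $\rho^\star$. One regular simplex attains margin $\rho^\star$ for all symmetric evaluators at once.*

*Proof.* Let $\mathcal S$ be interpolable with $\rho=\rho_{\rm ridge}(\mathcal S)>0$. By Lemmas 3.2 and A.1,
$$\bar f_k(\mu_k)-\bar f_\ell(\mu_k)\ge\rho\|\bar w_k-\bar w_\ell\|=\sqrt2\rho.$$
Thus $\bar f$ is feasible in (3) with $t=\sqrt2\rho$, and $\rho\le\rho^\star$.

Conversely, apply Lemma 3.3 to an optimizer of (3). By Cauchy–Schwarz, $g$ has margin at least $t/\sqrt2=\rho^\star$. The simplex is interpolable, and each ridge classifier is a symmetric evaluator. ∎

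### 3.3 Geometric analysis: The worst configuration of means

We use two elementary identities. For $h,h'\perp\mathbf 1$,
$$\langle h,h'\rangle=\frac1K\sum_{k<\ell}(h_\ell-h_k)(h'_\ell-h'_k),\qquad \frac1K\sum_{k<\ell}(\ell-k)^2=\frac{N_K}2.\tag{4}$$

**Lemma 3.5** (Equally spaced collinear means are extremal).

*(i) For any distinct means there are $A,b$ with $\|A\|\le1$, $A\mathbf 1=0$ and*
$$\langle a_k-a_\ell,\mu_k\rangle+b_k-b_\ell\ge\gamma_{k\ell}/\sqrt{2N_K}\qquad(k\ne\ell).$$

*(ii) On the line instance, $\rho^\star=\gamma/(2\sqrt{N_K})$.*

*Proof.* (i) Put $u_{kj}=(\mu_k-\mu_j)/\gamma_{kj}$ and define
$$G_k(x)=\sum_{j\ne k}\langle u_{kj},x-\mu_j\rangle.$$
With $\gamma_{kk}=0$, we have $G_k(\mu_k)=\sum_j\gamma_{kj}$. Cauchy–Schwarz gives $G_\ell(\mu_k)\le\sum_{j\ne\ell}\gamma_{kj}$. The difference is at least $\gamma_{k\ell}$.

The weight matrix $A_0$ of $G$ has columns $\sum_{j\ne k}u_{kj}$, the spatial ranks of the means. Since $u_{jk}=-u_{kj}$,
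$$A_0z=\sum_{k<j}(z_k-z_j)u_{kj}.$$
In particular $A_0\mathbf 1=0$. If $z_{(1)}\le\dots\le z_{(K)}$ are the sorted entries of $z$, then
$$\|A_0z\|\le\sum_{k<j}|z_k-z_j|=\sum_i(2i-K-1)z_{(i)}\le\sqrt{2N_K}\,\|z\|,$$
because $\sum_i(2i-K-1)^2=2N_K$. Take $A,b$ to be the weights and intercepts of $G/\sqrt{2N_K}$.

(ii) Let $(A,b,t)$ be feasible with $t\ge0$, and set $h=A^\top u$. Adding the constraints for $(k,k+1)$ and $(k+1,k)$ gives $h_{k+1}-h_k\ge2t/\gamma$. By (4),
$$1\ge\|h\|^2\ge\frac{4t^2}{\gamma^2}\cdot\frac{N_K}{2}.$$
Hence $t/\sqrt2\le\gamma/(2\sqrt{N_K})$. Part (i) gives equality. ∎

*Proof of Theorem 3.1.* For (i), apply Lemma 3.3 to the pair from Lemma 3.5(i). The resulting score has gaps at least $\gamma_{k\ell}/\sqrt{2N_K}$ and weight differences of norm $\sqrt2$, which gives the margin. Mistaking $k$ for $\ell$ requires $\langle w_\ell-w_k,\xi\rangle\ge\gamma_{k\ell}/\sqrt{2N_K}$. The Chernoff and union bounds give (2).

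For (ii), Theorem 3.4 and Lemma 3.5(ii) bound the margin. Apply (1) along penalties whose margins tend to $\rho_{\rm ridge}(\mathcal S)$. ∎

*Remark 3.6* (Estimated means). Suppose the simplex is built from estimates within $\varepsilon<\gamma/2$ of the means, such as the source paper's prototypes when they are that accurate. By the triangle inequality, every symmetric evaluator then has margin at least $(\gamma-2\varepsilon)/(2\sqrt{N_K})-\varepsilon$. The construction can therefore be run as a final step after gradient matching.

### 3.4 Consequences for size and for pairs of evaluators

By Theorem 3.1, the worst-case price for nondegenerate sets stays at $N_K$ or above for all $m\le d+1$. It disappears within $K-2$ further samples.

**Theorem 3.7** (Exact size threshold). *Assume A1, A2 and $K\ge3$.*

*(i) On the line instance, let $\mathcal S$ be nondegenerate with $m\le d+K-2$, and put $r=\min\{K-1,d+K-m\}\ge2$. The price of $\rho_{\rm ridge}(\mathcal S)$ is at least*
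$$\max\left\{r,\ \frac{\lfloor r/4\rfloor^4}{2K}\right\}.$$

*(ii) For any distinct means, any $\rho<\gamma/2$ and any $m\ge d+K-1$, some nondegenerate set of size $m$ has $\rho_{\rm ridge}\ge\rho$. If $m\ge d+K$, it can also give margin at least $\rho$ to softmax regression, with weights $\omega_i$, at every penalty $\lambda>0$.*

In particular, the price in (i) remains $\Omega(K^3)$ for $m\le d+K/2$.

With one sample per class, two evaluators already force the exact constant. Let $f^{\rm np}$ be the nearest-prototype score and $f^{\rm int}$ the interpolant with smallest $\|W\|_F$.

**Theorem 3.8** (Two evaluators suffice). *Assume A1. On the line instance, every affinely independent one-per-class set satisfies*
$$\rho(f^{\rm np})\,\rho(f^{\rm int})\le\frac{\gamma^2}{4N_K}.$$
*One may replace $\rho(f^{\rm int})$ by the upper limit, as $\lambda\downarrow0$, of the margin of the one-vs-rest SVM or of softmax regression, trained with any fixed label smoothing $\epsilon\in(0,1/2)$.*

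Here the smoothed hinge loss at signed score $z$ is $(1-\epsilon)(1-z)_++\epsilon(1+z)_+$. The smoothed softmax target is $(1-\epsilon)e_k+\epsilon\mathbf 1/K$.

For the unsmoothed hinge loss we prove a smaller gap, with no rank condition.

**Proposition 3.9** (Hinge loss on arbitrary one-per-class sets). *Assume A1 and $K\ge3$. On the line instance, fix any one-per-class set. For all sufficiently small $\lambda>0$, the nearest-prototype rule or the one-vs-rest SVM has margin at most $\gamma/\sqrt6$, and hence price at least $3/2$.*

## 4 Worked Examples

**Three classes on a line.** Place the means at $(-\gamma,0)$, $(0,0)$ and $(\gamma,0)$. Center an equilateral triangle at $(0,\gamma/(2\sqrt3))$, with vertices in the directions $150^\circ$, $270^\circ$ and $30^\circ$. Two of its decision boundaries cross the axis at $\pm\gamma/2$, at an angle of $30^\circ$. The margin is $\gamma/4$, which is optimal in the sense of Theorem 3.1.

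**A task on which the full population transfers perfectly.** Let the means form a regular $K$-gon of radius $R$ about the origin, with $K\ge3$, uniform priors and isotropic Gaussian noise. Then $\gamma=2R\sin(\pi/K)$. The covariance of $x$ acts as a scalar on the polygon's plane. Population ridge therefore has $w_k\propto\mu_k$ and equal intercepts, so it is Bayes optimal at every penalty.

The matrix $M=[\mu_k]$ has two nonzero singular values, both $R\sqrt{K/2}$. Summing the constraints of (3) over ordered adjacent pairs gives
$$2Kt\le\sum_k\langle a_k,2\mu_k-\mu_{k-1}-\mu_{k+1}\rangle=\frac{\gamma^2}{R^2}\langle A,M\rangle\le\frac{\gamma^2\sqrt{2K}}R.$$
Equality is attained by $A=M/\|M\|$ and $b=0$. The optimal price for interpolable sets is thus $K/(4\sin^2(\pi/K))$. A cubic loss occurs even though every ridge classifier solves the uncondensed task.

Table 2: Optimal price for interpolable sets, from the formulas above.

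| $K$ | 2 | 3 | 4 | 6 | 10 | large $K$ |
|---|---|---|---|---|---|---|
| Line | 1 | 4 | 10 | 35 | 165 | $\sim K^3/6$ |
| Polygon | – | 1 | 2 | 6 | $\approx26.2$ | $\sim K^3/(4\pi^2)$ |

## 5 Discussion

Any two distinct points form a regular simplex, which explains why binary condensation transfers at no cost. With more classes, an interpolable set that serves the whole ridge path can do no better than a regular simplex, and that shape is restrictive.

Two hypotheses of the cubic bound cannot be dropped.

- **Interpolability.** The proof of Theorem 3.7(ii) needs only $d\ge K-1$. Applied inside a $(K-1)$-dimensional affine space containing the means, it gives $2K-2$ samples with ridge price arbitrarily close to $1$. For $K\ge3$ this set is rank deficient. Any perturbation with a density restores the lower bound.
- **Hard labels.** Take the near-optimal score $g(x)=W_*^\top(x-o)$ of Appendix B.3. Choose a regular simplex of edge $\sqrt2$, centered at $o$ and spanning the range of $W_*$. Give its vertices the soft labels $\mathbf 1/K+\theta g(p_k)$ for a small $\theta>0$. Ridge then returns $\mathbf 1/K+\theta g/(1+\lambda)$. For interpolable sets on the ridge path, soft labels are therefore worth a factor $N_K$ in the worst-case exponent.

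One gap remains for the source paper's own loss. For the pair consisting of the nearest-prototype rule and the unsmoothed one-vs-rest SVM, with $K\ge3$, we show only that the worst-case price lies between $3/2$ and $N_K$. We do not know whether it grows with $K$.

## References

Anonymous. Provable generalization of dataset condensation for classification via signal–noise dynamics. Under review.

Y. Chen, W. Huang, and T.-W. Weng. Provable and efficient dataset distillation for kernel ridge regression. *NeurIPS*, 2024.

G. J. Glasser. Variance formulas for the mean difference and coefficient of concentration. *JASA*, 57, 1962.

P. R. Halmos. Normal dilations and extensions of operators. *Summa Brasiliensis Mathematicae*, 2, 1950.

T. Hastie, R. Tibshirani, and J. Friedman. *The Elements of Statistical Learning*, 2nd ed. Springer, 2009.

N. J. Higham. *Functions of Matrices*. SIAM, 2008.

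Z. Izzo and J. Zou. A theoretical study of dataset distillation. *NeurIPS Workshop on Mathematics of Modern Machine Learning*, 2023.

J. Liu and X. Zhu. The teaching dimension of linear learners. *JMLR*, 17, 2016.

Z. Luo and Z. Xu. Utility boundary of dataset distillation: Scaling and configuration-coverage laws. arXiv:2512.05817, 2025.

J. Möttönen and H. Oja. Multivariate spatial sign and rank methods. *Journal of Nonparametric Statistics*, 5, 1995.

V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 117, 2020.

K. Wang, V. Muthukumar, and C. Thrampoulidis. Benign overfitting in multiclass classification: All roads lead to interpolation. *NeurIPS*, 2021.

T. Wang, J.-Y. Zhu, A. Torralba, and A. A. Efros. Dataset distillation. arXiv:1811.10959, 2018.

B. Zhao, K. R. Mopuri, and H. Bilen. Dataset condensation with gradient matching. *ICLR*, 2021.

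X. Zhu, J. Liu, and M. Lopes. No learner left behind: On the complexity of teaching multiple learners simultaneously. *IJCAI*, 2017.

# A Preliminary Lemmas

**Lemma A.1.** *If $\rho(f)\ge\rho>0$, then the $w_k$ are distinct and*
$$f_k(\mu_k)-f_\ell(\mu_k)\ge\rho\|w_k-w_\ell\|.$$
*On the line instance this implies*
$$\langle w_{k+1}-w_k,u\rangle\ge\frac{2\rho}{\gamma}\|w_{k+1}-w_k\|.\tag{5}$$
*Moreover, (1) holds for every affine $f$ under isotropic Gaussian noise and uniform priors.*

*Proof.* The function $f_k-f_\ell$ takes both signs, so $w_k\ne w_\ell$. Its infimum over the ball about $\mu_k$ is nonnegative, which is the first inequality. Adding this inequality for $(k,k+1)$ and $(k+1,k)$ gives (5). The Chernoff and union bounds give the upper bound in (1), which is trivial when $\rho(f)=0$.

For the lower bound, fix $\rho'>\rho(f)$. There are $k\ne\ell$ and $x$ with $\|x-\mu_k\|<\rho'$ and $f_\ell(x)\ge f_k(x)$. If $f_\ell-f_k$ is nonconstant, the halfspace $\{f_\ell>f_k\}$ has class-$k$ probability at least $\Phi(-\rho'/\sigma)$. If it is constant, one of the two classes is never predicted. In both cases $\mathcal R(f)\ge K^{-1}\Phi(-\rho'/\sigma)$. Let $\rho'\downarrow\rho(f)$. ∎

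**Lemma A.2.** *Let $p_k=o+v_k$, where $V=[v_k]$ satisfies $V^\top V=\Pi$. Every symmetric evaluator returns $f(x)=\alpha V^\top(x-o)$ for some $\alpha>0$. The learners listed in Section 2.3 are symmetric, provided ties among optimal intercepts are broken by minimizing $\|f(\bar p)\|$ at the centroid $\bar p$.*

*Proof.* Reflection in the affine hull fixes the set, so each $w_k$ lies in the range of $V$. Every permutation of the vertices is induced by an isometry. Hence $f_k(p_j)$ depends only on whether $j=k$. These two facts determine $f$ as
$$f(x)=\beta\mathbf 1+\alpha V^\top(x-o).$$
Normalization removes $\beta$, and condition 2 gives $\alpha>0$.

The nearest-prototype rule satisfies both conditions directly. Each other listed learner minimizes $\sum_kL(f(p_k),k)+\lambda\|W\|_F^2$ for a convex loss $L$ that is invariant under relabeling. The optimal $W$ is unique, and the tie-breaking rule makes the intercept unique. Condition 1 follows from invariance of the objective.

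For condition 2, rescale the simplex to edge $\sqrt2$, which only changes $\lambda$. By condition 1 the solution has the displayed form. So $\alpha$ minimizes
$$K\psi(\alpha)+\lambda(K-1)\alpha^2,\qquad \psi(\alpha)=\min_{\beta}L(\beta\mathbf 1+\alpha e_1,1).$$
For each listed loss, $\psi$ is convex, $\psi(0)>0$ and $\inf_{\alpha>0}\psi(\alpha)=0$. Its right derivative at $0$ is therefore negative, which forces $\alpha>0$. ∎

# B Missing Proofs

## B.1 Proof of Lemma 3.2

Let $\bar x=K^{-1}\sum_i\omega_ix_i$. Let $X\in\mathbb R^{d\times m}$ have columns $\sqrt{\omega_i}(x_i-\bar x)$, and let $Y_{ik}=\sqrt{\omega_i}\,\mathbb 1\{y_i=k\}$. Then $Y^\top Y=I_K$ and $XY\mathbf 1=0$. The normal equations give
$$f^\lambda(x)=\mathbf 1/K+W_\lambda^\top(x-\bar x),\qquad W_\lambda=(XX^\top+\lambda I)^{-1}XY.\tag{6}$$

Take a singular value decomposition $X=\sum_js_j\phi_j\chi_j^\top$ with all $s_j>0$, and put $U=\sum_j\phi_j\chi_j^\top$. Since $\int_0^\infty s/(s^2+t^2)\,dt=\pi/2$ for every $s>0$,
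$$\bar W:=\frac2\pi\int_0^\infty W_{t^2}\,dt=UY,$$
and the integral converges absolutely. Set $\bar f(x)=\bar W^\top(x-\bar x)$.

If $\|x-\mu_k\|<\rho_{\rm ridge}(\mathcal S)$, then $f_k^{t^2}(x)-f_\ell^{t^2}(x)>0$ for all $t>0$ and $\ell\ne k$. Integrating proves (i).

The matrix $U$ is isometric on the row space of $X$ and vanishes on $\ker X$. Hence $\|\bar W\|\le1$ and $\bar W\mathbf 1=0$. An affine function that takes the values $z_{y_i}$, with $z\perp\mathbf 1$, vanishes at $\bar x$. So for $z\perp\mathbf 1$, we have $z\in E(\mathcal S)$ if and only if $Yz$ lies in the row space of $X$. For such $z$, $\|UYz\|=\|Yz\|=\|z\|$, which proves (ii).

Finally, let $q$ be the dimension of the affine hull. The row space of $X$ has dimension $q$, and $Y(\mathbf 1^\perp)$ has dimension $K-1$. Both lie in $(Y\mathbf 1)^\perp$, which has dimension $m-1$. Their intersection has dimension at least $q+K-m$. Substitute $q=\min\{m-1,d\}$. ∎

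*Remark B.1* (Bounded penalties). Integrate only over $t\in[s_{\min}/2,\,2s_{\max}]$. Each term $\phi_j\chi_j^\top$ then receives a coefficient between $\frac2\pi(\arctan2-\arctan\frac12)>0.4$ and $1$. For an interpolable set, the proof of Theorem 3.4 shows that some $\lambda\in[s_{\min}^2/4,\,4s_{\max}^2]$ has margin at most $2.5\rho^\star$. Penalties on the scale of the set's own spectrum thus suffice for the cubic loss.

## B.2 Proof of Lemma 3.3

Let $\mathcal V$ be the span of the differences $\mu_k-\mu_\ell$, and let $Q$ be the orthogonal projection onto it. By A2, $\dim\mathcal V^\perp\ge K-1$. The matrix $\Pi-A^\top QA$ is positive semidefinite and annihilates $\mathbf 1$. It therefore equals $B^\top B$ for some $B$ with columns in $\mathcal V^\perp$.

Put $V=QA+B$. Then $V^\top V=\Pi$, so the columns $v_k$ are at mutual distance $\sqrt2$. Also $v_k-a_k\in\mathcal V^\perp$, so
$$c_k:=b_k-\langle v_k-a_k,\mu_j\rangle$$
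does not depend on $j$.

Set $o=-Vc$, $p_k=o+v_k$ and $g(x)=V^\top(x-o)$. Since $-V^\top o=\Pi c$,
$$g_k(\mu_j)=\langle a_k,\mu_j\rangle+b_k-K^{-1}\mathbf 1^\top c.$$
This gives the stated gaps, and Lemma A.2 completes the proof. ∎

## B.3 Proof of Theorem 3.7

**Part (i).** We may assume $\rho=\rho_{\rm ridge}(\mathcal S)>0$. Let $\Lambda=\gamma^2/(4\rho^2)$, take $\bar W$ from Lemma 3.2, and put $h=\bar W^\top u$. Then $\|h\|\le1$, and $\bar W$ has at least $r$ singular values equal to $1$. By (5) and the triangle inequality,
$$\|\bar w_k-\bar w_\ell\|^2\le\Lambda(h_k-h_\ell)^2.\tag{7}$$
Applying (4) to each row of $\bar W$ gives
$$r\le\|\bar W\|_F^2\le\Lambda\|h\|^2\le\Lambda.$$

For the second bound, suppose $J=\lfloor r/4\rfloor\ge1$. Keep the $J$ columns with largest $|h_k|$. All other $h_k$ lie in $[-J^{-1/2},J^{-1/2}]$. Cut this interval into $J$ equal bins, and replace the remaining columns in each bin by one of them.

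The new matrix has rank at most $2J$. By (7), its squared Frobenius distance from $\bar W$ is at most $4K\Lambda/J^3$. By the Eckart–Young theorem, this distance is at least the sum of the squared singular values of $\bar W$ after the first $2J$. That sum is at least $r-2J\ge2J$. Hence $\Lambda\ge J^4/(2K)$.

**Part (ii), ridge.** Choose affinely independent points within $\varepsilon<\gamma/2-\rho$ of the means. Their nearest-prototype rule has margin at least $\gamma/2-\varepsilon>\rho$. Subtract the average score and rescale. The weight matrix $W_*$ then has $W_*\mathbf 1=0$, $\|W_*\|=1$ and rank $K-1$. Since $W_*^\top$ maps onto $\mathbf 1^\perp$, the score can be written as $g(x)=W_*^\top(x-o)$.

Fix any labels that include every class. Form $Y$ as in B.1, and complete it to an orthogonal matrix $[Y\ Z]$. For $\theta\in(0,1]$, choose $B\in\mathbb R^{d\times(m-K)}$ with
$$BB^\top=I_d-\theta^2W_*W_*^\top.$$
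This is possible if $m-K\ge d$. It is also possible if $\theta=1$ and $m-K=d-1$, because the right side is then singular.

Let $X=\theta W_*Y^\top+BZ^\top$ and $x_i=o+\omega_i^{-1/2}Xe_i$. Then $XY=\theta W_*$ and $XX^\top=I_d$. As $XY\mathbf 1=0$, the weighted centroid is $o$, and $X$ is the matrix of B.1. The set is nondegenerate, and (6) gives
$$f^\lambda=\mathbf 1/K+\theta g/(1+\lambda)\qquad\text{for every }\lambda>0.$$

**Part (ii), softmax.** Write the score as $W^\top(x-o)+b$. The loss ignores a function added to all scores, so we may restrict to $W\mathbf 1=0$ and $b\perp\mathbf 1$. The objective is
$$F(W,b)=H(W,b)-\theta\langle W_*,W\rangle+\lambda\|W\|_F^2,\qquad
H(W,b)=\sum_i\omega_i\log\sum_ke^{\langle w_k,x_i-o\rangle+b_k}.$$
At the origin, $H$ has zero gradient and Hessian form $\|W\|_F^2/K+\|b\|^2$. Since $\|x_i-o\|\le\sqrt m$, its third derivatives are bounded uniformly in $\theta$. Hence $F$ is $1/(2K)$-strongly convex on a ball about the origin that does not depend on $\theta$ or $\lambda$.

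Put $s=\theta/(K^{-1}+2\lambda)\le K\theta$. Taylor's theorem gives $\nabla F(sW_*,0)=O(s^2)$, uniformly in $\theta$ and $\lambda$. For small $\theta$, the minimizer is therefore within $O(s^2)$ of $(sW_*,0)$.

So the learned score divided by $s$ converges to $g$ as $\theta\to0$, uniformly in $\lambda$. Since $\rho(g)>\rho$, the defining inequalities for $g$ are strict on the closed balls of radius $\rho$. By compactness they persist for small $\theta$. ∎

## B.4 Proof of Theorem 3.8

Let $P=[p_k-\bar p]$. Up to a common vector, $f^{\rm np}$ has weights $P$. The interpolant has weights $W=(P^+)^\top$. Affine independence gives $W^\top P=\Pi$, and $PW^\top$ is an orthogonal projection. The vectors $h=P^\top u$ and $h'=W^\top u$ are thus orthogonal to $\mathbf 1$ and satisfy $\langle h,h'\rangle\le1$.

Suppose the two margins $\rho,\rho'$ are positive, and put $z_j=e_{j+1}-e_j$. By (5),
$$(h_{j+1}-h_j)(h'_{j+1}-h'_j)\ge\frac{4\rho\rho'}{\gamma^2}\|Pz_j\|\,\|Wz_j\|\ge\frac{4\rho\rho'}{\gamma^2}z_j^\top\Pi z_j=\frac{8\rho\rho'}{\gamma^2}.$$
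All increments are positive, so Cauchy–Schwarz gives
$$(h_\ell-h_k)(h'_\ell-h'_k)\ge8\rho\rho'(\ell-k)^2/\gamma^2.$$
By (4), $1\ge4N_K\rho\rho'/\gamma^2$, as claimed.

Now consider either smoothed loss, restricting softmax scores to sum zero. The loss for label $k$ is continuous and coercive. It has a unique minimizer $\alpha e_k+\beta\mathbf 1$, with $\alpha>0$ and $\beta$ independent of $k$.

Compare the penalized solution with $\alpha f^{\rm int}+\beta\mathbf 1$. Its weights have Frobenius norm at most $\alpha\|W\|_F$, and its excess loss is at most $\lambda\alpha^2\|W\|_F^2$. Coercivity bounds its intercept. Every limit point as $\lambda\downarrow0$ therefore fits the targets with minimum norm, and so has weights $\alpha W$.

Inequality (5) passes to the limit along any sequence of penalties whose margins converge. It is the only use of $\rho'$ above, so the same bound follows. ∎

## B.5 Proof of Proposition 3.9

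**The heads at small penalty.** Suppose $p_k$ lies outside the convex hull of the other prototypes. For all small $\lambda$, the hard-margin multipliers satisfy the soft-margin box constraints, so head $k$ is the hard-margin separator. Its optimality conditions give
$$w_k=\sum_{j\ne k}\beta_j(p_k-p_j),\qquad\beta_j\ge0,\qquad\langle w_k,p_k-p_j\rangle\ge2,\tag{8}$$
with equality in the last inequality when $\beta_j>0$.

Suppose instead that $p_k$ lies in that hull. Then some $j\ne k$ has $f_k(p_j)\ge f_k(p_k)$, so the hinge loss of head $k$ is at least $2$. As $K\ge3$, the unique optimum is $f_k\equiv-1$.

**Reduction to the first two heads.** Suppose both margins exceed $\gamma/\sqrt6$. By (5), for all $k<\ell$ the vectors $p_\ell-p_k$ and $w_\ell-w_k$ lie in the convex cone
$$\mathcal C=\{v:\langle v,u\rangle>\sqrt{2/3}\,\|v\|\}.$$
Any two vectors in $\mathcal C$ have cosine greater than $1/3$.

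It follows that $p_2$ is the point of $\operatorname{conv}\{p_2,\dots,p_K\}$ nearest to $p_1$. Hence
$$f_1(x)=-1+\frac{2\langle p_1-p_2,x-p_2\rangle}{\|p_1-p_2\|^2},$$
and the analogous formula holds for head $K$.

The heads $w_2$ and $w_{K-1}$ cannot both vanish. For $K\ge4$ their difference lies in $\mathcal C$. For $K=3$, a vanishing $w_2$ means that $p_2$ lies between $p_1$ and $p_3$. Then $f_1+1$ is a negative multiple of $f_3+1$, and $f_2\equiv-1$ never wins strictly. Reversing the order of the classes and the sign of $u$ if necessary, we may assume that (8) holds for $k=2$.

**The contradiction.** Rescale the prototypes so that $e=p_2-p_1$ is a unit vector. This multiplies both hard-margin weight vectors by the same positive factor. Then $w_1=-2e$ and $w_2=\beta_1e-v$, where
$$v=\sum_{j\ge3}\beta_j(p_j-p_2)\in\mathcal C\cup\{0\}.$$
From $2\le\langle w_2,e\rangle\le\beta_1$ we get $\beta_1>0$, and so $\langle w_2,e\rangle=2$. Also $v\ne0$, because $\langle w_2,p_3-p_2\rangle<0<\langle e,p_3-p_2\rangle$. By (8), $\langle w_2,v\rangle<0$.

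Write $v=se+v_\perp$ with $v_\perp\perp e$, and let $t=\|v_\perp\|$. Then $w_2=2e-v_\perp$, and the last inequality reads $2s<t^2$. Therefore
$$\langle w_2-w_1,v\rangle=4s-t^2<\frac{4s+t^2}{3}\le\frac{\sqrt{16+t^2}\,\sqrt{s^2+t^2}}{3}=\frac{\|w_2-w_1\|\,\|v\|}{3}.$$
This is impossible, since $w_2-w_1$ and $v$ both lie in $\mathcal C$. ∎
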